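# An iterative method for absolute value equations contractive in a $p$-norm, $p\ge2$, with a rate independent of the contraction factor

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an iterative method for $Ax+B|x|=b$ which solves one linear system per step. With suitable parameters it converges whenever the equation is uniquely solvable for all right-hand sides. If $\|A^{-1}B\|\le1-\delta$ in a given weighted $p$-norm, $2\le p<\infty$, its error decays at the rate $1-1/(32pn^{1/p})$, and $\delta$ enters the number of steps only through $\log(1/\delta)$. Under the condition of Rohn, Hooshyarbakhsh and Farhadsefat, the rate is at most $1-1/(261\ln n)$ for $n\ge2$, however close their spectral radius is to one.

## 1 Introduction

We consider the absolute value equation

$$Ax+B|x|=b \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. It includes the linear complementarity problem; see Mangasarian and Meyer [13] and the survey by Hladík et al. [9]. Rohn, Hooshyarbakhsh and Farhadsefat [15, Thm. 1] proved that the iteration $x^0=Rb$, $x^{i+1}=(I-RA)x^i-RB|x^i|+Rb$ converges to the unique solution of (1) if some matrix $M$ satisfies

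$$M\ge I+|M|G,\qquad G=|I-RA|+|RB|. \tag{2}$$

Such an $M$ exists exactly when the spectral radius $\varrho(G)$ is less than one. They compared (2) with the singular value condition $\sigma_{\max}(A^{-1}B)<1$ in the case $B=-I$, where it is due to [13]. Their iteration becomes slow near the boundary of (2). For $x-(1-\delta)|x|=1$ and $R=1$ its relative error is $(1-\delta)^{i+1}$, so each digit takes on the order of $1/\delta$ steps.

Several later methods apply to this class of equations. Write $C=A^{-1}B$. The generalized Newton method converges if $\varrho(|C|)<1/3$ (Guo [8], for $B=-I$). It ends within $n+1$ steps if $\|C\|_\infty<1/2$, but can cycle when $\|C\|_\infty=5/8$ (Radons and Rump [14]). Chen and Xia [4] solve (1) with at most $n\,2^{1+4r/(1-r)^2}$ sign flips if $\|C\|_\infty\le r<1$. Zamani and Hladík [18] study solvability in polynomial time.

After a diagonal scaling, either of the two conditions above turns (1) into a monotone complementarity problem. Interior point methods then need $O(\sqrt n)$ linear systems per digit (Kojima, Mizuno and Yoshise [11]); Kojima et al. [10] and Ma, Végh and Vladu [12] treat wider classes. For symmetric M-matrices, Vladu [16] reduced the exponent $1/2$ to $1/3$, and for graph Laplacians Chen, Peng and Wang [5] gave a nearly linear time algorithm. To our knowledge, all published step counts valid for the whole class (2) grow at least like a power of $1/\delta$ or of $n$.

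In this paper we remove both powers. Theorem 1 establishes linear convergence of a new iteration under a condition which is necessary and sufficient for unique solvability for all $b$. We then estimate the number of steps needed for relative error $\varepsilon$.

- If $\|C\|\le1-\delta$ in a given weighted $p$-norm, $2\le p<\infty$, then
$$O\Big(p\,n^{1/p}\log\frac{n^{1/p}}{\delta\varepsilon}\Big)$$
steps suffice (Theorem 2). For $p=2$ this is the interior point bound. For each $p>2$ the exponent is smaller, and no symmetry, sign pattern or diagonal dominance is assumed.
- If (2) holds in the form $Gv\le(1-2\delta)v$ with $v>0$, then
$$O\Big(\log\min\{n,1/\delta\}\cdot\log\frac1{\delta\varepsilon}\Big)$$
steps suffice in the maximum norm with weights $v$ (Theorem 3).

A step of our method is a linear solve, whereas a step in [15] consists of matrix–vector products. Nevertheless, in the second case the total work can be made nearly linear in the number of nonzeros of $RA$ and $RB$, once these matrices, $Rb$ and $v$ are given (Corollary 1). In Sect. 5 we compare the conditions and combine the two classical ones in a single bound (Theorem 4).

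The method takes one Newton step for each of a sequence of smoothed equations. This scheme is well known; see Chen and Mangasarian [3], Burke and Xu [1] and, for absolute value equations, Caccetta, Qu and Zhou [2]. Our induction follows the pattern of short-step path following [10,11]. The new ingredient is a smoothing of $|x|$ matched to the exponent $p$, together with the corresponding estimate of the Newton step.

## 2 General condition

Products, quotients, powers, signs and absolute values of vectors are taken componentwise. We write $\mathbf 1$ for the vector of ones and $e_j$ for the $j$th unit vector.

Let $\|\cdot\|$ be a monotone norm, which means that $|x|\le|y|$ implies $\|x\|\le\|y\|$. Matrices carry the induced norm; for a diagonal matrix this is the largest modulus of an entry. Put $w_j=1/\|e_j\|$ and $\nu=\|w\|$. Then

$$|x|\le\|x\|\,w,\qquad \nu\ge1 .$$

Our examples are the weighted norms $\|x\|_{p,w}=\|x/w\|_p$, for which $\nu=n^{1/p}$, and $\|x\|_{\infty,w}=\|x/w\|_\infty$, for which $\nu=1$.

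Fix $0<\delta<1$ and $2\le p<\infty$, and set

$$E=(1-\delta)^{-1}B .$$

Call a diagonal matrix $D$ *admissible* if $|D|\le(1-\delta)I$, and associate with it $K=I-|D|$. Thus $\delta I\le K\le I$. The general condition, with a constant $\kappa\ge1$, is that for every admissible $D$

$$A+ED\ \text{ is nonsingular and }\ \big\|K^{1/p}(A+ED)^{-1}EK^{1-1/p}\big\|\le\kappa . \tag{3}$$

For the Euclidean norm and $p=2$, bounds of this type underlie the interior point theory in [10].

Equation (1) has a unique solution for every $b$ if and only if $A+BD'$ is nonsingular for every diagonal $D'$ with $|D'|\le I$ (Wu and Shen [17]; see also [9, Thm. 7]). These are exactly the matrices $A+ED$ with admissible $D$, and they form a compact set. Hence, for any choice of the norm, $\delta$ and $p$, *condition (3) holds with some $\kappa$ if and only if (1) is uniquely solvable for every $b$.*

We record two consequences of (3). Taking $D=0$ shows that $A$ is nonsingular. From $K\ge\delta I$ and $(A+ED)^{-1}A=I-(A+ED)^{-1}ED$ we obtain

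$$\|(A+ED)^{-1}E\|\le\frac\kappa\delta,\qquad \|(A+ED)^{-1}A\|\le1+\frac{\kappa(1-\delta)}\delta\le\frac\kappa\delta . \tag{4}$$

## 3 Iterative method under general condition

Choose $t_0>0$ with $t_0\ge2\|A^{-1}b\|/\delta$, and define

$$\theta=\frac1{32\kappa^3p\nu},\qquad q=1-\theta,\qquad \beta_i=\max\{q^i,\delta\},\qquad t_i=t_0\min\{1,q^i/\delta\}.$$

First $\beta_i$ decreases from $1$ to $\delta$ while $t_i=t_0$, and afterwards $t_i$ decreases to zero. At every step,

$$q\beta_i\le\beta_{i+1}\le\beta_i,\qquad qt_i\le t_{i+1}\le t_i,\qquad q\ge\tfrac{63}{64},\qquad q^p\ge1-p\theta\ge\tfrac{31}{32}. \tag{5}$$

For $x\in\mathbb R^n$ let

$$k_i(x)=\Big(\frac{t_iw}{t_iw+|x|}\Big)^p,\qquad g_i(x)=\frac{(t_iw)^p}{(p-1)(t_iw+|x|)^{p-1}}=\frac{t_iw}{p-1}\,k_i(x)^{1-1/p},$$

$$f_i(x)=(1-\beta_i)\big(|x|+g_i(x)\big).$$

Then $f_0=0$, and $Ef_i(x)\to B|x|$ as $i\to\infty$. Each component of $f_i$ is a twice continuously differentiable function of one variable, with

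$$f_i'(x)=(1-\beta_i)\big(\mathbf 1-k_i(x)\big)\operatorname{sgn}x,\qquad f_i''(x)=(1-\beta_i)\frac{p\,(t_iw)^p}{(t_iw+|x|)^{p+1}} . \tag{6}$$

The $i$th iterate is obtained by one Newton step for $Ax+Ef_i(x)=b$. We allow a residual $\eta^i$ in each linear system; exact solution corresponds to $\eta^i=0$.

**Theorem 1** *Let (3) hold. Let $Ax^0=b+\eta^0$ and*

$$(A+ED_i)x^i=b-E\big(f_i(x^{i-1})-D_ix^{i-1}\big)+\eta^i\qquad(i=1,2,\ldots), \tag{7}$$

*where $D_i=\operatorname{diag}f_i'(x^{i-1})$ and*

$$\|A^{-1}\eta^i\|\le\frac{\delta t_i}{128\kappa^2p}\qquad(i=0,1,\ldots). \tag{8}$$

*Then the sequence $\{x^i\}$ is well defined and converges to the unique solution $x^*$ of (1), and for every $i\ge0$*

$$\|x^*-x^i\|\le4\kappa\nu\,\delta^{-2}\,t_0\,q^i . \tag{9}$$

*Proof* The solution exists and is unique by Sect. 2. By (6), each $D_i$ is admissible, so (7) determines $x^i$. Put $x^{-1}=x^0$ and $D_0=0$, so that (7) also holds for $i=0$. With

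$$y^i=f_i(x^{i-1})+D_i(x^i-x^{i-1})$$

it takes the form

$$Ax^i+Ey^i=b+\eta^i . \tag{10}$$

The matrix $K_i=I-|D_i|$ satisfies

$$K_i=\beta_iI+(1-\beta_i)\operatorname{diag}k_i(x^{i-1}),\qquad K_i\ge\beta_iI,\qquad K_i\ge\operatorname{diag}k_i(x^{i-1}). \tag{11}$$

The main task is to prove that

$$\|K_i^{1/p}(x^i-x^{i-1})\|\le\frac{t_i}{4\kappa p} \tag{12}$$

for all $i\ge0$. This is trivial for $i=0$. Part (a) is a preliminary estimate, parts (b)–(d) give the induction step, and part (e) derives (9).

(a) *Size of the iterates.* Let $h^i=f_i(x^{i-1})-D_ix^{i-1}$ and $k=k_i(x^{i-1})$. By (6),

$$h^i=(1-\beta_i)\big(k\,|x^{i-1}|+g_i(x^{i-1})\big).$$

Each of the two terms in the last parenthesis is at most $k\,(t_iw+|x^{i-1}|)=t_ik^{1-1/p}w$. Hence

$$0\le h^i\le2t_iK_i^{1-1/p}w , \tag{13}$$

and (3) gives $\|K_i^{1/p}(A+ED_i)^{-1}Eh^i\|\le2\kappa\nu t_i$. By (4), (8) and the choice of $t_0$, we also have $\|(A+ED_i)^{-1}(b+\eta^i)\|\le\kappa t_0$. Thus (7) and (11) yield

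$$\beta_i^{1/p}\|x^i\|\le\|K_i^{1/p}x^i\|\le3\kappa\nu t_0 . \tag{14}$$

(b) *Linearization error.* Assume (12) for some $i$. Write $\Delta=x^i-x^{i-1}$ and $\ell=t_iw+|x^{i-1}|$, so that $k^{1/p}=t_iw/\ell$. By (11) and (12),

$$\frac{t_iw}{\ell}\,|\Delta|\le K_i^{1/p}|\Delta|\le\frac{t_i}{4\kappa p}\,w,\qquad\text{hence}\qquad|\Delta|\le\frac{\ell}{4\kappa p}.$$

On the segment from $x^{i-1}$ to $x^i$, the vector $t_iw+|x|$ therefore lies between $(1-\frac1{4p})\ell$ and $(1+\frac1{4p})\ell$. Bernoulli's inequality gives $(1-\frac1{4p})^{p+1}\ge\frac58$, so $0\le f_i''\le\frac85\,pk/\ell$ on this segment. By Taylor's theorem,

$$|f_i(x^i)-y^i|\le\frac45\,\frac{pk}{\ell}\,\Delta^2\le\frac1{5\kappa}K_i|\Delta| .$$

Using (12) again, we get

$$\|K_i^{1/p-1}(f_i(x^i)-y^i)\|\le\frac{t_i}{20\kappa^2p}. \tag{15}$$

Next we compare $K_{i+1}$ with $K_i$. By (5), $\beta_{i+1}\ge\frac34\beta_i$ and

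$$k_{i+1}(x^i)\ge q^p\Big(1+\frac1{4p}\Big)^{-p}k\ge\frac{31}{32}\exp\Big(-\frac14\Big)k\ge\frac34k .$$

The function $\psi(\beta,\xi)=\beta+\xi-\beta\xi$ is nondecreasing in each variable on $[0,1]^2$, and $\psi(\frac34\beta,\frac34\xi)\ge\frac34\psi(\beta,\xi)$. So (11) shows that $K_{i+1}\ge\frac34K_i$, and (15) implies

$$\|K_{i+1}^{1/p-1}(f_i(x^i)-y^i)\|\le\frac{t_i}{15\kappa^2p}. \tag{16}$$

(c) *Change of the parameters.* In this part all functions are evaluated at $x^i$. We have

$$f_{i+1}-f_i=(\beta_i-\beta_{i+1})|x^i|+(\beta_i-\beta_{i+1})g_{i+1}-(1-\beta_i)(g_i-g_{i+1}).$$

The two formulas for $g_i$ and (5) give $g_{i+1}\le g_i\le q^{-p}g_{i+1}$. Consequently, again by (5),

$$0\le g_i-g_{i+1}\le\tfrac{32}{31}p\theta\,g_{i+1},\qquad0\le\beta_i-\beta_{i+1}\le\tfrac{32}{31}\theta\,\beta_{i+1}.$$

The last two terms of $f_{i+1}-f_i$ have opposite signs, and each has modulus at most $\frac{32}{31}p\theta g_{i+1}$. Therefore

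$$|f_{i+1}-f_i|\le(\beta_i-\beta_{i+1})|x^i|+\tfrac{32}{31}p\theta\,g_{i+1}.$$

The first term on the right vanishes unless $\beta_i>\delta$, and in that case $t_i=t_0$. So in either case (11) and (14) give

$$(\beta_i-\beta_{i+1})\,\|K_{i+1}^{1/p-1}x^i\|\le\tfrac{32}{31}\theta\cdot3\kappa\nu t_i .$$

For the second term, (11) gives $\|K_{i+1}^{1/p-1}g_{i+1}\|\le\nu t_{i+1}/(p-1)\le2\nu t_i/p$. Adding the two estimates, we obtain

$$\|K_{i+1}^{1/p-1}(f_{i+1}(x^i)-f_i(x^i))\|\le\frac{32}{31}\cdot5\theta\kappa\nu t_i=\frac{5t_i}{31\kappa^2p}. \tag{17}$$

(d) *The next step.* The difference of (10) for $i+1$ and for $i$ is

$$(A+ED_{i+1})(x^{i+1}-x^i)=-E\big(f_{i+1}(x^i)-y^i\big)+\eta^{i+1}-\eta^i .$$

Apply (3), (16) and (17) to the first term on the right, and (4) and (8) to the residuals. This gives

$$\|K_{i+1}^{1/p}(x^{i+1}-x^i)\|\le\Big(\frac1{15}+\frac5{31}+\frac1{64}\Big)\frac{t_i}{\kappa p}\le\frac{63}{256}\,\frac{t_i}{\kappa p}\le\frac{t_{i+1}}{4\kappa p}.$$

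Thus (12), and with it (15), holds for all $i$.

(e) *The error.* Suppose first that $q^i\le\delta$, so that $\beta_i=\delta$. Since $\big||x^i|-|x^*|\big|\le|x^i-x^*|$, there is an admissible $D$ with $B(|x^i|-|x^*|)=ED(x^i-x^*)$. By (10),

$$(A+ED)(x^i-x^*)=Ax^i+B|x^i|-b=\eta^i+E\big(f_i(x^i)-y^i-(1-\delta)g_i(x^i)\big).$$

From (4), (8), (15) and $0\le g_i\le t_iw$ we conclude that

$$\|x^i-x^*\|\le\frac\kappa\delta\Big(\frac1{256}+\frac1{40}+\nu\Big)t_i\le2\kappa\nu\,\delta^{-2}t_0q^i .$$

Now suppose that $q^i>\delta$. By (14), $\|x^i\|\le3\kappa\nu t_0/\delta$. Also $x^*=(A+ED)^{-1}b$ for some admissible $D$, so $\|x^*\|\le\kappa t_0/2$ by (4). Hence

$$\|x^i-x^*\|\le4\kappa\nu t_0/\delta\le4\kappa\nu\,\delta^{-2}t_0q^i .$$

This proves (9) in both cases. $\square$

## 4 Iterative method under specific conditions

The constant $\kappa$ can be large for a general uniquely solvable equation. We now show that under the contraction conditions of Sect. 1 it can be taken to be an absolute constant.

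From here on, $n\ge2$, $b\ne0$ and $0<\varepsilon\le1/2$. By the *exact method* we mean (7) with all $\eta^i=0$ and $t_0=2\|A^{-1}b\|/\delta$. If $\|A^{-1}B\|\le1$, then $\|A^{-1}b\|\le2\|x^*\|$ by (1), and for the exact method (9) gives

$$\|x^*-x^i\|\le16\kappa\nu\,\delta^{-3}q^i\,\|x^*\| . \tag{18}$$

**Theorem 2** *Let $A$ be nonsingular, and let $2\le p<\infty$, $w>0$ and $0<\delta<1$ satisfy*

$$\|A^{-1}B\|_{p,w}\le1-\delta . \tag{19}$$

*Then (3) holds in this norm with $\kappa=1$, and for every $i\ge0$ the exact method satisfies*

$$\|x^*-x^i\|_{p,w}\le\frac{16\,n^{1/p}}{\delta^3}\Big(1-\frac1{32\,p\,n^{1/p}}\Big)^i\|x^*\|_{p,w}.$$

*Proof* We have $\|A^{-1}E\|_{p,w}\le1$. For admissible $D$ this gives $\|A^{-1}ED\|_{p,w}<1$, so $A+ED$ is nonsingular. Take any $z$ and put $x=-(A+ED)^{-1}EKz$, that is,

$$x=-A^{-1}E\,(Dx+Kz). \tag{20}$$

Since $|D_{jj}|=1-K_{jj}$, convexity of the $p$th power yields

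$$\sum_j\frac{|x_j|^p}{w_j^p}\le\sum_j\frac{|D_{jj}x_j+K_{jj}z_j|^p}{w_j^p}\le\sum_j\frac{(1-K_{jj})|x_j|^p+K_{jj}|z_j|^p}{w_j^p}.$$

After cancellation this reads $\|K^{1/p}x\|_{p,w}\le\|K^{1/p}z\|_{p,w}$. As $K^{1/p}z$ is an arbitrary vector, (3) holds with $\kappa=1$. The estimate is (18) with $\nu=n^{1/p}$. $\square$

We turn to the hypothesis (2), which we use in the form

$$Gv\le(1-2\delta)v,\qquad v>0,\qquad0<\delta\le\tfrac12 . \tag{21}$$

This involves no loss of generality. Under (2) we have $\varrho(G)<1$ and $0\le(I-G)^{-1}\le M$ [15, proof of Thm. 1]. Hence (21) holds with $v=(I-G)^{-1}\mathbf 1$ and $2\delta=1/\|M\|_\infty$. Alternatively, one may take any $\delta>0$ with $2\delta<1-\varrho(G)$ and put $v=((1-2\delta)I-G)^{-1}\mathbf 1$.

**Theorem 3** *Let $R$, $v$ and $\delta$ satisfy (21), and put $\mu=\min\{n,1/\delta\}$ and $p=3\ln\mu$. Then there are a norm and a constant $\kappa$, obtainable by solving at most one additional linear system, for which the exact method satisfies*

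$$|x^*-x^i|\le\frac{32}{\delta^4}\Big(1-\frac1{261\ln\mu}\Big)^i\,\|x^*\|_{\infty,v}\;v\qquad(i=0,1,\ldots). \tag{22}$$

*Proof* Note that $\mu\ge2$, so $p>2$.

(a) *Normalization.* By (21), $\|I-RA\|_{\infty,v}<1$, so $R$ and $A$ are nonsingular. Let $V=\operatorname{diag}v$. Premultiply (1) by $V^{-1}R$ and take $V^{-1}x$ as the new unknown. Condition (3) and the exact method are invariant under this change, provided the norm is transformed with the unknown. We may therefore assume that $R=I$ and $v=\mathbf 1$.

Put $G_1=|I-A|$ and $H=(I-G_1)^{-1}|B|$. The Neumann series gives $(I-G_1)^{-1}\ge|A^{-1}|$, so $|A^{-1}B|\le H$. By (21),

$$|B|\mathbf 1\le(1-2\delta)\mathbf 1-G_1\mathbf 1\le(1-2\delta)(I-G_1)\mathbf 1 ,$$

and hence

$$H\mathbf 1\le(1-2\delta)\mathbf 1 . \tag{23}$$

(b) *The case $\mu=1/\delta$.* We use the maximum norm, so $\nu=1$. By (23), $\|A^{-1}E\|_\infty\le1$, and $A+ED$ is nonsingular for admissible $D$. Let $x$ and $z$ satisfy (20). If $\|x\|_\infty>\|z\|_\infty$, then every component of $Dx+Kz$ has modulus less than $\|x\|_\infty$, which contradicts (20). Thus $\|(A+ED)^{-1}EK\|_\infty\le1$.

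Since $\delta I\le K\le I$, it follows that for any $p\ge2$ condition (3) holds with $\kappa=\delta^{-1/p}$. For our choice of $p$ this is $\kappa=\exp(1/3)$. Then $32\kappa^3p\nu\le261\ln\mu$, and (18) gives (22).

(c) *The case $\mu=n$.* We construct weights for (19) by means of the classical Schur test. Define $z$ and $u$ by

$$z^T\big(I-(1-\delta)^{-1}G\big)=\mathbf 1^T,\qquad u^T=z^T(I-G_1).$$

Since $\|(1-\delta)^{-1}G\|_\infty\le1-\delta$, the Neumann series shows that $z\ge\mathbf 1$ and $z^T\mathbf 1\le n/\delta$. From $z^TG=(1-\delta)(z-\mathbf 1)^T$ and $0\le G_1\le G$ we obtain $\mathbf 1\le u\le z$ and

$$u^TH=z^TG-z^TG_1\le(1-\delta)u^T .$$

Hölder's inequality and (23) give $(H|x|)^p\le(1-\delta)^{p-1}H|x|^p$. Therefore

$$u^T|A^{-1}Bx|^p\le(1-\delta)^p\,u^T|x|^p$$

for all $x$, which is (19) with $w=u^{-1/p}$. Moreover,

$$\|x\|_\infty\le\|x\|_{p,w}\le(n/\delta)^{1/p}\|x\|_\infty .$$

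Now apply Theorem 2. Since $n^{1/p}=\exp(1/3)$, we have $16n^{2/p}\delta^{-3-1/p}\le32\delta^{-4}$ and $32pn^{1/p}\le261\ln\mu$, and (22) follows. $\square$

After the normalization in (a), the systems (7) are diagonally dominant. We use the following result of Cohen et al. [6,7]. If $\|N\|_\infty\le1-\delta$ and $N$ has at most $m$ nonzeros, $m\ge n$, then a randomized algorithm finds, with high probability, an $x$ with $\|(I-N)x-c\|_\infty\le\tau\|c\|_\infty$ in $m\log^{O(1)}(n/(\delta\tau))$ operations.

**Corollary 1** *Let (21) hold. Suppose that $v$, $\delta$, $RA$, $RB$ and $Rb$ are given, and that $RA$ and $RB$ together have at most $m$ nonzeros. Then an $x$ with $\|x-x^*\|_{\infty,v}\le\varepsilon\|x^*\|_{\infty,v}$ can be computed in an expected number of $m\log^{O(1)}(n/(\delta\varepsilon))$ arithmetic operations.*

*Proof* Normalize as in part (a) of the preceding proof and use the maximum norm. By the argument in part (b), condition (3) holds with the integer $p=\lceil3\ln(1/\delta)\rceil$ and $\kappa=3/2$. Since $\|A^{-1}\|\le1/(2\delta)$, we may take $t_0=\|b\|/\delta^2$.

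As $\|b\|\le2\|x^*\|$, the relative error is at most $12\delta^{-4}q^i$ by (9). We stop as soon as this bound is at most $\varepsilon$, which takes $O(p\log(1/(\delta\varepsilon)))$ steps. During these steps $t_i\ge t_0\varepsilon\delta^4/24$.

Each matrix $A+ED_i$ has the form $I-N$ with $|N|\le G$. By (13) and $\|E\|\le1$, each right-hand side $b-Eh^i$ has norm at most $3t_0$. So (8) is ensured by taking $\tau$ to be a sufficiently small constant multiple of $\varepsilon\delta^6/p$. The residual can be checked in $O(m)$ operations, and a failed solve is repeated. Forming each system takes $O(m+n\log p)$ operations. $\square$

## 5 Comparison of the sufficient conditions

The singular value condition is the case $p=2$, $w=\mathbf 1$ of (19). At the other end, the argument in part (c) of the proof of Theorem 3 works for any $p\ge2$, so (2) implies (19) for every such $p$ with suitable weights. The following example shows that the intermediate exponents cover further equations.

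Let $n\ge8$ and $\delta<1/4$. Let $P$ be any doubly stochastic matrix with at most $n/8$ nonzeros in each row, and put

$$A=I,\qquad B=-(1-\delta)XP,\qquad X=\frac4{3n}\mathbf 1\mathbf 1^T-\frac13I .$$

Write $x=a\mathbf 1+g$ with $\mathbf 1^Tg=0$. Then $Xx=a\mathbf 1-g/3$, and

$$\|x\|_4^4-\|Xx\|_4^4=\sum_jg_j^2\Big(\frac{16}3a^2+\frac{112}{27}ag_j+\frac{80}{81}g_j^2\Big)\ge0 ,$$

because the quadratic form in parentheses is positive definite. Since $\|P\|_4\le1$, we get $\|B\|_4\le1-\delta$. By Theorem 2, $O(n^{1/4}\log(n/(\delta\varepsilon)))$ steps suffice.

On the other hand, $XP=\frac4{3n}\mathbf 1\mathbf 1^T-\frac13P$. If a row of $P$ has $d$ nonzeros, the corresponding row sum of $|XP|$ is at least $\frac53-\frac{8d}{3n}\ge\frac43$. Hence $\varrho(|B|)>1$, and by (23) no $R$ and $M$ satisfy (2). Finally, $B\mathbf 1=-(1-\delta)\mathbf 1$, so no induced norm of $B$ is smaller than $1-\delta$.

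In [15, Thm. 4] the two classical conditions are merged by requiring one of them to hold. Theorem 3 lets us use both quantities at once. Under the singular value condition, the resulting cost depends on how far the spectral radius condition fails, relative to the singular value margin.

**Theorem 4** *Let $A$ be nonsingular, and let $0<s<1\le r$ and $v>0$ satisfy*

$$\sigma_{\max}(A^{-1}B)\le s,\qquad|A^{-1}B|\,v\le rv .$$

*Put $\chi=\max_jv_j/\min_jv_j$ and*

$$\Gamma=2+\frac{r-1}{r(1-s)} .$$

*Then an $x$ with $\|x-x^*\|_2\le\varepsilon\|x^*\|_2$ can be found by solving*

$$O\Big(\Gamma\,\log n\,\log\frac1\varepsilon\,\log\frac{n\chi}{(1-s)\varepsilon}\Big)$$

*linear systems.*

*Proof* Put $\lambda=s/r$ and $z^0=0$. Given $z^j$, let $\hat z$ be the solution of

$$A\hat z+\lambda B|\hat z|=b-(1-\lambda)B|z^j| . \tag{24}$$

This equation satisfies (21) with $R=A^{-1}$ and $2\delta=1-s$. By Theorem 3, we can find $z^{j+1}$ with

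$$\|z^{j+1}-\hat z\|_2\le\tfrac14\varepsilon(1-s)\|\hat z\|_2$$

using $O\big(\log n\,\log\frac{n\chi}{(1-s)\varepsilon}\big)$ linear systems. (If the right-hand side of (24) is zero, take $z^{j+1}=0$.)

Subtracting (1) from (24) gives

$$\|\hat z-x^*\|_2\le\lambda s\|\hat z-x^*\|_2+(1-\lambda)s\|z^j-x^*\|_2 .$$

Thus $\|\hat z-x^*\|_2\le\omega\|z^j-x^*\|_2$, where $\omega=(1-\lambda)s/(1-\lambda s)$ satisfies

$$1-\omega\ge1-s,\qquad\frac1{1-\omega}=\frac{r-s^2}{r(1-s)}\le\Gamma .$$

Let $a_j=\|z^j-x^*\|_2/\|x^*\|_2$, so that $a_0=1$. If $a_j\le1$, then $\|\hat z\|_2\le2\|x^*\|_2$, and therefore

$$a_{j+1}\le\omega a_j+(1-\omega)\varepsilon/2\le1 .$$

By induction, $a_j\le\omega^j+\varepsilon/2$. This is at most $\varepsilon$ once $j\ge\Gamma\ln(2/\varepsilon)$. $\square$

In particular, if $r-1=O(1-s)$, the number of linear systems is polylogarithmic in $n$, $\chi$, $1/(1-s)$ and $1/\varepsilon$, even when (2) fails.

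## 6 Conclusion

Under the hypothesis of [15], the convergence rate $\varrho(G)$ can be replaced by $1-1/(261\ln n)$, at the price of one linear system per step and a constant factor polynomial in $1/\delta$. The same iteration covers contractions in every weighted $p$-norm with $p\ge2$, and at $p=2$ it matches the interior point bound. It requires the weights and the parameters in (3) to be known, and we have not optimized the constants. We do not know whether the exponent $1/p$ in Theorem 2 is best possible, or whether an exponent below $1/2$ can be attained for $1<p<2$.
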